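\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Threshold Optimality in a Two-Station Line\\
with Synergistic Servers and Impatient Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Markovian tandem line with two stations, a finite buffer, and two
flexible servers whose rate as a team is at least the sum of their individual
rates. Customers waiting for the second station may abandon. Chatterjee,
Andrad\'ottir, and Ayhan (2026) proved that an explicit threshold policy
maximizes the long-run average throughput when both stations have the same
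synergistic factor. We give a short, elementary proof of their theorem. It uses
the balance equations of a birth-death process and one recursively defined
sequence, which is held constant once it stops decreasing. The proof allows the
stations to have different synergistic factors $\gamma_1,\gamma_2\ge1$. It
therefore also establishes the optimality of the policy that those authors
proposed for that case on numerical evidence.
\end{abstract}

\section{Introduction}

Flexible servers in a tandem line can work apart, each at the task that suits
them, or together, gaining from synergy. When customers are impatient, working
apart has a further cost, because it creates a queue from which partly served
customers are lost. This paper gives a short derivation of the assignment policy
that balances these effects optimally.

The setting is a Markovian line with two stations, two servers, and a finite
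intermediate buffer. Server $i$ works at rate $\mu_{ij}$ at station $j$, and the
servers are labeled so that $\mu_{11}\mu_{22}\ge\mu_{12}\mu_{21}$. Together they
work at rate $\gamma(\mu_{1j}+\mu_{2j})$, where $\gamma\ge1$. The threshold policy
$d_n$ places both servers at station 1 when station 2 has no customers to serve,
both at station 2 when it has at least $n$, and server $i$ at station $i$
otherwise. The theorem in question says that $d_N$ maximizes the throughput, for
an explicitly given $N$.

For patient customers, the two-station, two-server problem was solved by
\citet{AAD2001} with additive rates ($\gamma=1$) and by \citet{AAD2011} with
synergy. The labeling of the servers comes from the first of these papers, and our
inequality \eqref{line} is of the same kind as the criterion for full
collaboration in the second. \citet{WAA} let the synergy depend on the station.
Abandonments were introduced by \citet{AA}, who found the optimal threshold for
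$\gamma=1$. The theorem for all $\gamma\ge1$ is the main result (Theorem 8) of
\citet{CAA}. Their proof computes the bias of $d_N$ in closed form and then checks
the stopping condition of policy iteration in nine cases, several of which require
pages of algebra. For station dependent synergy they propose the analogous policy
and test it numerically.

Our proof does not compute the bias of $d_N$. Let $g$ be the largest throughput of
a threshold policy. We solve forward the optimality equations for gain $g$ as if
the servers never teamed up at station 2. Since no threshold policy earns more
than $g$, the resulting sequence also satisfies the optimality inequality for
teaming up at station 2. Holding the sequence constant once it stops decreasing
then takes care of all remaining actions at once. That $N$ is the best threshold
follows from a one-line inequality.

The general tools are known. Bounding the gain by a solution of the optimality
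inequalities is standard \citep{Puterman}. Generating relative value differences
recursively from a candidate gain is the method of \citet{GH}, who combine it with
a truncation of the holding costs. Related methods were developed for admission
control by \citet{AH} and, with abandonments, by \citet{KW}. Locating a best
threshold by unimodality goes back at least to \citet{Naor}. The policies $d_n$,
their throughputs, and the threshold $N$ are taken from \citet{CAA}, and
Propositions \ref{prop:gain} and \ref{prop:best} are their results in a different
form. Our contribution is the construction in Lemma \ref{lem:z} and its use in
Theorem \ref{thm:main}, together with the short proof of Proposition
\ref{prop:best}. No result of the papers above is assumed.

Section \ref{sec:main} formulates the model and proves the theorem. Section
\ref{sec:task} draws the consequence for task dependent synergy, and Section
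\ref{sec:conclusion} concludes.

\section{Optimal Policy for Two Stations and Two Servers}\label{sec:main}

Station 1 has an unlimited supply of customers, the buffer has size
$0\le B<\infty$, and blocking occurs after service. Service requirements are
exponential with mean 1, patience times at station 2 are exponential with rate
$\theta>0$, and all of these are independent. Let $\mu_{ij}\ge0$ be the rate of
server $i$ at station $j$, let $\Sigma_j=\mu_{1j}+\mu_{2j}$, and let $\Sigma'_j$
be the rate of the team at station $j$. We assume only that
\begin{equation}\label{assume}
\Sigma'_j\ge\Sigma_j>0\quad(j=1,2),\qquad \mu_{11}\mu_{22}\ge\mu_{12}\mu_{21}.
\end{equation}
The last inequality can always be arranged by relabeling the servers. Theorem 8 of
\citet{CAA} concerns the case $\Sigma'_j=\gamma\Sigma_j$ with $\gamma\ge1$.

Put $K=B+2$. The state $s\in S=\{0,\dots,K\}$ counts the customers in the system
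who have completed service at station 1. Action $a_{jk}$ sends server 1 to station
$j$ and server 2 to station $k$. In state $s$ and under action $a$, services are
completed at rate $u(s,a)$ at station 1 and at rate $v(s,a)$ at station 2, and
abandonments occur at rate $\eta(s,a)$. With $\theta_s=\max\{s-1,0\}\,\theta$,
these rates are
\[
\begin{array}{c|cccc}
 & a_{11} & a_{12} & a_{21} & a_{22}\\ \hline
u & \Sigma'_1 & \mu_{11} & \mu_{21} & 0\\
v & 0 & \mu_{22} & \mu_{12} & \Sigma'_2\\
\eta & s\theta & \theta_s & \theta_s & \theta_s
\end{array}
\]
except that $u(K,a)=0$ (blocking) and $v(0,a)=0$ (starving). The state goes up by
one at rate $u$ and down by one at rate $v+\eta$.

As in \citet{CAA}, a policy $\pi$ assigns an action to each state; Remark
\ref{rem:general} covers more general policies. Fix an initial state. The finite
chain controlled by $\pi$ has a limiting distribution $(p_s)$. This distribution
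is stationary, so
\begin{equation}\label{balance}
p_{s-1}\,u(s-1,\pi(s-1))=p_s\,[v(s,\pi(s))+\eta(s,\pi(s))],\qquad s=1,\dots,K.
\end{equation}
The long-run average throughput of $\pi$ is $g_\pi=\sum_{s\in S}p_s\,v(s,\pi(s))$.
For $n=1,\dots,K$, let $g_n$ be the throughput of the threshold policy
\[
d_n(s)=\begin{cases}
a_{11}&\text{for } s=0,\\
a_{12}&\text{for } 1\le s<n,\\
a_{22}&\text{for } n\le s\le K.
\end{cases}
\]

We begin by evaluating these policies. For $n\ge1$, write
\[
b_n=\mu_{22}+\theta_n,\qquad c_n=\Sigma'_2+\theta_n,\qquad
\delta=\Sigma'_2-\mu_{22}=c_n-b_n\ge0,\qquad \rho_n=\Sigma'_1\mu_{11}^{n-1}.
\]
Let $f(k,n)=\prod_{j=k}^{n-1}b_j$ and $\alpha(n)=\sum_{k=2}^n\mu_{11}^{k-2}f(k,n)$,
where empty sums are 0, and empty products and $0^0$ are 1. Set
\[
T_n=f(1,n)+\Sigma'_1\alpha(n)+\rho_n/c_n,\qquad
L_n=\Sigma'_2f(1,n)+\delta\,\Sigma'_1\alpha(n).
\]
By \eqref{assume}, $\mu_{11}$ and $\mu_{22}$ are not both zero, so $T_n>0$.

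\begin{proposition}\label{prop:gain}
Under $d_n$ we have $p_n=\rho_n/(c_nT_n)$ and $p_s=0$ for $s>n$. Moreover,
$g_n=\Sigma'_2-L_n/T_n$.
\end{proposition}

\begin{proof}
State 1 can be reached from every state, so the stationary distribution is unique.
Give weight $f(1,n)$ to state 0, weight $\rho_sf(s+1,n)$ to each state
$1\le s<n$, weight $\rho_n/c_n$ to state $n$, and weight 0 to the others. These
weights satisfy \eqref{balance} and add up to $T_n$. The difference $\Sigma'_2-v$
equals $\Sigma'_2$ in state 0, $\delta$ in the states $1\le s<n$, and 0 in state
$n$. Its mean is therefore $L_n/T_n$.
\end{proof}

In this notation, the threshold of \citet{CAA} is
\begin{equation}\label{Ndef}
N=\max\{n\in\{1,\dots,K\}:\tau'(n)\ge0\},
\end{equation}
where $\tau'(1)=\Sigma'_1\Sigma'_2$ and
\begin{equation}\label{tau}
\tau'(n)=c_nc_{n-1}\mu_{22}f(1,n-1)-c_nL_n+c_{n-1}\mu_{11}L_{n-1},\qquad n\ge2.
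\end{equation}
Our second proposition confirms that no other threshold does better.

\begin{proposition}\label{prop:best}
We have $g_N=\max_{1\le n\le K}g_n$.
\end{proposition}

\begin{proof}
Let $\kappa_n=\delta/c_n+\mu_{11}/c_{n+1}$, which is nonincreasing in $n$, and let
$\sigma_n=\kappa_nL_n-\delta T_n$. From $f(1,n+1)=b_nf(1,n)$ and
$\alpha(n+1)=b_n\alpha(n)+\mu_{11}^{n-1}$ we get
\begin{equation}\label{rec}
L_{n+1}=b_nL_n+\rho_n\delta,\qquad T_{n+1}=b_nT_n+\rho_n\kappa_n.
\end{equation}
Hence $g_{n+1}-g_n=\rho_n\sigma_n/(T_nT_{n+1})$ for $n<K$, and
\[
\sigma_{n+1}\le\kappa_nL_{n+1}-\delta T_{n+1}=b_n\sigma_n.
\]
Thus $\sigma_n<0$ implies $\sigma_{n+1}<0$. (If $b_n=0$, then $n=1$ and
$\delta=\Sigma'_2$. In that case $\kappa_2<\kappa_1$ and $L_2>0$, so the displayed
inequality is strict.)

It remains to relate $\sigma_n$ to $\tau'$. By the definitions of $T_n$ and $L_n$
and the first identity in \eqref{rec},
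\[
\delta T_n=L_n-\mu_{22}f(1,n)+\frac{L_{n+1}-b_nL_n}{c_n}
=\frac{\delta L_n+L_{n+1}}{c_n}-\mu_{22}f(1,n),
\]
and so
\[
\sigma_n=\mu_{22}f(1,n)-\frac{L_{n+1}}{c_n}+\frac{\mu_{11}L_n}{c_{n+1}}
=\frac{\tau'(n+1)}{c_nc_{n+1}}.
\]
Since $\sigma_n$ stays negative once it is negative, \eqref{Ndef} gives
$\sigma_n\ge0$ for $n<N$ and $\sigma_n<0$ for $N\le n<K$. Therefore
$g_1\le\dots\le g_N\ge\dots\ge g_K$.
\end{proof}

From here on we write $g=\max_ng_n$, so that $0\le g\le\Sigma'_2$. Two lemmas
prepare the comparison with an arbitrary policy. The first is the usual
observation that the throughput does not change if a move from $s-1$ to $s$ earns
an amount $x_s$ that is paid back on the reverse move. For a real vector
$x=(x_0,\dots,x_{K+1})$, define
\[
H_x(s,a)=u(s,a)\,x_{s+1}+v(s,a)\,(1-x_s)-\eta(s,a)\,x_s.
\]
The entries $x_0$ and $x_{K+1}$ always have coefficient zero and may be chosen
freely.

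\begin{lemma}\label{lem:flow}
For every policy $\pi$ and every $x$, we have
$g_\pi=\sum_{s\in S}p_sH_x(s,\pi(s))$.
\end{lemma}

\begin{proof}
By \eqref{balance}, each $x_s$ has coefficient zero in the sum, and what remains
is $g_\pi$.
\end{proof}

The second lemma chooses the amounts, and is the main step of the argument.

\begin{lemma}\label{lem:z}
There are numbers $z_1,\dots,z_K\in[0,\,g/\Sigma'_1]$ such that
\begin{align}
\Sigma'_2(1-z_s)&\le g+\theta_sz_s&&\text{for }1\le s\le K,\label{team}\\
\mu_{11}z_{s+1}+\mu_{22}(1-z_s)&\le g+\theta_sz_s&&\text{for }1\le s<K.\label{split}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\mu_{11}>0$. Let $x_1=g/\Sigma'_1$, and define $x_2,\dots,x_K$
recursively so that $x$ satisfies \eqref{split} with equality. For every $n$, we
then have $H_x(s,d_n(s))=g$ for $0\le s<n$. Lemma \ref{lem:flow}, applied to
$d_n$, gives
\[
0\ge g_n-g=p_n\,[\Sigma'_2(1-x_n)-\theta_nx_n-g].
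\]
Here $p_n>0$ by Proposition \ref{prop:gain}, so $x$ satisfies \eqref{team} as
well. In particular $c_nx_n\ge\Sigma'_2-g\ge0$, so every $x_n$ is nonnegative.

Let $m$ be the first $s\in\{1,\dots,K-1\}$ with $x_{s+1}\ge x_s$, or $m=K$ if
there is none. Put
\[
z_s=x_{\min\{s,m\}}.
\]
Then $0\le z_s\le x_1=g/\Sigma'_1$. For $s\le m$, inequalities \eqref{team} and
\eqref{split} carry over from $x$ to $z$, because $z_s=x_s$ and, if $s<K$,
$z_{s+1}\le x_{s+1}$. For $s>m$, their left sides are the same as for $s=m$, while
their right sides are no smaller, because $\theta_s\ge\theta_m$.

If $\mu_{11}=0$, take $z_s=g/\Sigma'_1$ for all $s$. Then \eqref{team} follows
from $g\ge g_1=\Sigma'_1\Sigma'_2/(\Sigma'_1+\Sigma'_2)$. It implies
\eqref{split}, since $0\le\mu_{22}\le\Sigma'_2$ and the right side is nonnegative.
\end{proof}

We can now prove the theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{assume}, and let $N$ be given by \eqref{Ndef}. Then $d_N$ is
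optimal: $g_\pi\le g_N$ for every policy $\pi$ and every initial state.
\end{theorem}

\begin{proof}
Take $z$ from Lemma \ref{lem:z}, set $z_0=1$ and $z_{K+1}=0$, and let
$w_s=g+\theta_sz_s\ge g\ge0$. We claim that
\begin{equation}\label{claim}
u(s,a)\,z_{s+1}+v(s,a)\,(1-z_s)\le w_s\qquad\text{for all $s$ and $a$.}
\end{equation}
If $a=a_{12}$ and $1\le s<K$, this is \eqref{split}. In every other case,
\begin{equation}\label{line}
\frac{u(s,a)}{\Sigma'_1}+\frac{v(s,a)}{\Sigma'_2}\le1.
\end{equation}
Indeed, \eqref{line} is clear when $u=0$ or $v=0$. Otherwise $a=a_{21}$, and by
\eqref{assume} the left side is at most
\[
\frac{\mu_{21}}{\Sigma_1}+\frac{\mu_{12}}{\Sigma_2}
=1-\frac{\mu_{11}\mu_{22}-\mu_{12}\mu_{21}}{\Sigma_1\Sigma_2}\le1.
\]
Lemma \ref{lem:z} and the choice of $z_0$ and $z_{K+1}$ give
$z_{s+1}\le w_s/\Sigma'_1$ and $1-z_s\le w_s/\Sigma'_2$ for all $s\in S$. Hence
\eqref{line} implies \eqref{claim}.

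Since $\eta(s,a)\ge\theta_s$ and $z_s\ge0$, it follows from \eqref{claim} that
$H_z(s,a)\le g$ for all $s$ and $a$. Thus $g_\pi\le g$ by Lemma \ref{lem:flow},
and $g=g_N$ by Proposition \ref{prop:best}.
\end{proof}

\begin{remark}\label{rem:general}
The bound extends to randomized and history dependent policies. Let $X(t)$ be the
state at time $t$, let $D(t)$ count the service completions at station 2 up to
time $t$, and put $h(s)=z_1+\dots+z_s$. In state $s$ and under action $a$, the
process $D(t)+h(X(t))$ has drift $H_z(s,a)\le g_N$. Hence
$\mathbb E[D(t)]\le g_Nt+h(K)$ under every nonanticipating policy. Idling does not
help either: an action that idles a server has $u=0$ or $v=0$, so it satisfies
\eqref{line}, and its abandonment rate is at least $\theta_s$.
\end{remark}

\section{Task Dependent Synergy}\label{sec:task}

Suppose now that station $j$ has its own synergistic factor $\gamma_j$. For this
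model, \citet{CAA} define a threshold $\bar N$ by \eqref{Ndef} and \eqref{tau}
with $\Sigma'_j=\gamma_j\Sigma_j$. They report that $d_{\bar N}$ passes the
optimality test of policy iteration in 10{,}000 random instances. Section
\ref{sec:main} did not require the two factors to be equal, so it settles the
question.

\begin{corollary}
Consider the Markovian line with two stations and two servers, with
$\Sigma_1,\Sigma_2>0$ and $\mu_{11}\mu_{22}\ge\mu_{12}\mu_{21}$. For all
$\gamma_1,\gamma_2\ge1$, the policy $d_{\bar N}$ maximizes the long-run average
throughput.
\end{corollary}

\begin{proof}
The team rates $\Sigma'_j=\gamma_j\Sigma_j$ satisfy \eqref{assume}, so Theorem
\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof that the threshold policy of \citet{CAA} is
optimal for the Markovian line with two stations and two servers, whenever the
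team rate at each station is at least the sum of the individual rates. Two
features of the model explain why no other policy beats the best threshold. First,
the service rates of every action other than $a_{12}$ are dominated by a mixture
of those of the two team actions. Second, the abandonment rate is nondecreasing in
the queue length, which allows the sequence in Lemma \ref{lem:z} to be held
constant. Neither feature requires the synergy to be the same at the two stations.

\end{document}
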